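# Verification of Unbounded Data-Centric Dynamic Systems with Object-Creating Services: Join-Acyclicity and the Need for Persistence

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-centric dynamic systems evolve a relational database through actions that call external services. Their verification against first-order μ-calculus is known to be decidable when the data are bounded. We study systems in which a bounded *core* drives an unbounded *store*. The store is rewritten in bulk by first-order effects and by services that create new objects. Inputs and action parameters cannot select values that occur only in the store.

We introduce *join-acyclicity*, a polynomial-time condition on a graph of positions. It admits exponential growth, and relations that are mutually recursive through joins, projection, negation and object creation. For every join-acyclic system and every closed formula of the persistence preserving logic $\mu\mathcal L_P$, we compute a first-order sentence that holds in exactly the same states. Verification is therefore decidable, with data complexity in $\mathrm{AC}^0$. The condition is exact at the level of graphs: every graph that violates it yields undecidable reachability, once join-acyclic auxiliary relations may feed it.

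Persistence is needed as well. On one fixed join-acyclic system, the history preserving logic $\mu\mathcal L_A$ is undecidable and strictly more expressive than $\mu\mathcal L_P$. If objects are created from core values only, our positive results extend to the unrestricted logic $\mu\mathcal L$.

## 1. Introduction

A data-centric dynamic system (DCDS) couples a relational database with a process that rewrites it. Each action computes the next database by first-order (FO) queries over the current one, and calls external services to obtain new values. Bagheri Hariri, Calvanese, De Giacomo, Deutsch and Montali [5] introduced the model together with two FO variants of the μ-calculus. In the history preserving logic $\mu\mathcal L_A$, a formula may refer to a value after it has left the database. In the persistence preserving logic $\mu\mathcal L_P$, it may follow a value only as long as the value stays.

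The decidability results of [5] rest on a bound on the data in each run or in each state. The syntactic conditions given there, weak acyclicity and generate-recall (GR) acyclicity, are designed to enforce such bounds. They exclude a process that keeps a record of all its past cases, and also one that keeps deriving more records from the old ones.

This leaves two questions. The first is which flows of data make verification undecidable, if growth alone does not. The second is whether persistence matters. The logic $\mu\mathcal L_P$ was adopted in [5] on the grounds that $\mu\mathcal L_A$ is undecidable for state-bounded systems. That argument concerns a linear-time logic, however, and Calvanese, De Giacomo, Montali and Patrizi [9] later proved that even the unrestricted logic $\mu\mathcal L$ is decidable for these systems. They also proved that the bisimulations of the three logics coincide on generic systems, that is, systems whose behavior is invariant under renaming of values. This suggests that persistence makes no difference in branching time.

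We answer both questions in the following setting. A bounded *core*, which can be any state-bounded DCDS with nondeterministic services, drives an unbounded *store*. Guards, constraints and properties query both parts in full FO. The store is rewritten by FO effects that may call *creating* services, which return new objects such as identifiers. These services are an addition to the model of [5]. The main restriction is that inputs and action parameters cannot pick out a value that occurs only in the store. Without this restriction decidability is lost.

Our condition, *join-acyclicity*, has the same form as weak acyclicity but marks different edges. It treats a service call like a copy. It marks an edge when an atom helps to produce a value from a variable that the atom does not contain. We prove the following.

* For join-acyclic systems, every $\mu\mathcal L_P$ property is effectively equivalent to an FO query on the current database. The proof builds a finite abstraction that does not depend on the initial data.
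* No weaker condition on the graph suffices, if join-acyclic auxiliary relations may feed it. One cycle through a marked edge makes reachability undecidable.
* On a fixed join-acyclic system, $\mu\mathcal L_A$ is undecidable and defines a property that $\mu\mathcal L_P$ cannot define. The cause is bulk creation: for join-acyclic systems that create objects from core values only, all of $\mu\mathcal L$ is decidable.

The states of a join-acyclic system can grow exponentially and can contain arbitrarily large grids, so neither their size nor their tree-width is bounded. We bound quantifier rank instead. Whether a fact will hold after a given sequence of actions is an FO question about the present database, and we show that its rank can be bounded independently of the sequence.

Sec. 2 presents the model and Sec. 3 the logics. Sec. 4 treats $\mu\mathcal L_P$, and Sec. 5 treats $\mu\mathcal L_A$ and $\mu\mathcal L$. Sec. 6 discusses consequences and the restrictions of the model. Sec. 7 covers related work, and Sec. 8 concludes. The theorems are proved in the appendix.

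## 2. Data-Centric Dynamic Systems

We follow [5], adding the division into core and store.

### 2.1 Data Layer

Values come from a countably infinite set $\mathcal C$. A finite subset, which contains $0$, serves as the *constants*. Databases are finite, and $\mathrm{adom}(I)$ is the set of values in $I$. A *query* is an FO formula with equality and constants, whose quantifiers range over $\mathcal C$.

The data layer consists of:

* a schema, divided into *core* and *store* relations;
* a finite set of FO sentences, the *constraints*;
* a number $b$;
* an initial state $I_0$.

We write $\mathrm{core}(I)$ for the set of values in the core relations of $I$. A *state* is a database $I$ that satisfies the constraints and has $|\mathrm{core}(I)|\le b$. For convenience, a unary core relation holds the constants in every state, and every action copies it. The store is not bounded.

### 2.2 Process Layer

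The process layer has finitely many services, actions and condition-action rules. Each service is either *ordinary* or *creating*. An action $\alpha$ has parameters and a finite set of *effects*

$$q^+\wedge Q^-\ \rightsquigarrow\ H(t_1,\dots,t_n).$$

Here $q^+$ is a conjunction of relational atoms. The filter $Q^-$ is any query whose free variables are parameters or occur in $q^+$. Each $t_j$ is a constant, a parameter, a variable of $q^+$, or a service applied to such terms. Unions in $q^+$ and heads with several atoms abbreviate several effects.

An effect with a core head mentions only core relations and ordinary services. An effect with a store head may read all relations, and calls only creating services.

A condition-action rule $Q\mapsto\alpha$ has as its *guard* $Q$ any query over the whole schema whose free variables are the parameters of $\alpha$.

### 2.3 Semantics via Transition System

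An assignment $\sigma$ of values in $\mathrm{core}(I)$ to the parameters of $\alpha$ is *legal* in $I$ if it satisfies the guard of a rule for $\alpha$. To execute $\alpha\sigma$, we collect the heads of all effects under all valuations that satisfy their bodies in $I$. Each distinct service call in these facts is then replaced by a result, chosen anew in every step:

* an ordinary call returns a value in $\mathrm{core}(I)$ or a value outside $\mathrm{adom}(I)$;
* a creating call returns a value outside $\mathrm{adom}(I)$ that differs from the results of all other calls in the step.

If the resulting database $J$ is a state, then $I\Rightarrow J$. Facts that are not reproduced disappear, and a value that has disappeared may be returned again later.

The transition system $\Upsilon_{\mathcal S}$ of a DCDS $\mathcal S$ consists of all states, the relation $\Rightarrow$, and the initial state $I_0$. Systems without store relations are the state-bounded DCDSs with nondeterministic services of [5], with their bound made explicit.

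## 3. Verification

The logic $\mu\mathcal L$ has the syntax

$$\Phi::=Q\mid\neg\Phi\mid\Phi\wedge\Phi\mid\exists x.\Phi\mid\langle-\rangle\Phi\mid Z\mid\mu Z.\Phi .$$

Here $Q$ is a possibly open query and $x$ ranges over $\mathcal C$. The predicate variable $Z$ has arity $0$, so it denotes a set of states, and it occurs positively under its binder. The semantics is the usual one [5].

Let $\mathrm{live}(x)$ say that $x$ is in the current active domain. The fragment $\mu\mathcal L_A$ allows quantification only in the form $\exists x.\,\mathrm{live}(x)\wedge\Phi$. Its fragment $\mu\mathcal L_P$ allows modalities only in the forms

$$\langle-\rangle(\mathrm{live}(\bar x)\wedge\Phi)\qquad\text{and}\qquad[-](\mathrm{live}(\bar x)\wedge\Phi),$$

where $\bar x$ lists the free variables of $\Phi$. For this purpose a predicate variable has the free variables of its fixpoint formula.

*Verification* asks whether $\Upsilon_{\mathcal S},I_0\models\Phi$ for a closed formula $\Phi$. *Reachability* is the case $\Phi=\mu Z.\,Q\vee\langle-\rangle Z$. The *depth* of $\Phi$ is its nesting depth of FO quantifiers, including those inside queries. An *FO rewriting* of $\Phi$ for $\mathcal S$ is an FO sentence that holds in a state $I$ if and only if $\Upsilon_{\mathcal S},I\models\Phi$.

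We use the invariance of $\mu\mathcal L_P$ under persistence preserving bisimulation, in the following form.

**Theorem 3.1** ([5, Theorem 3.2]). *Let $\mathcal B$ be a set of triples $(s_1,h,s_2)$, where $s_1,s_2$ are states of two transition systems and $h$ is an isomorphism between their databases that fixes the constants. Suppose that every transition from one state of a triple is matched by a transition from the other, leading to a triple $(s_1',h',s_2')\in\mathcal B$ such that $h$ and $h'$ agree wherever both are defined, as do their inverses. Then states related by $\mathcal B$ satisfy the same closed $\mu\mathcal L_P$ formulae.*

## 4. Persistence Preserving Properties

### 4.1 Join-Acyclic DCDSs

Without a condition on the store, even reachability is undecidable (Theorem 4.3). We now give the condition.

Consider an effect, with its quantified variables renamed apart. Its *core variables* are the parameters and the variables that occur in a core atom of $q^+$. All its other variables, free or quantified, are *store variables*.

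The nodes of the *join graph* are the positions $(R,i)$ of the store relations. To define the edges, take an effect with store head $H(t_1,\dots,t_n)$, a store atom $A$ occurring anywhere in $q^+$ or $Q^-$, a position $p$ at which $A$ has a store variable $x$, and an index $j$.

* If some store variable of $t_j$ does not occur in $A$, there is a *join edge* from $p$ to $(H,j)$.
* Otherwise, if $x$ occurs in $t_j$, there is an *ordinary edge* from $p$ to $(H,j)$.

The DCDS is *join-acyclic* if no cycle passes through a join edge. This can be checked in polynomial time. Guards, constraints and core effects play no part in it.

**Example 4.1.** A core relation $\mathit{Cur}$ holds the current request, and the store holds the audit tasks of all requests. One action has the effects

$$\begin{aligned}
\mathit{true}&\rightsquigarrow \mathit{Cur}(\mathit{in}())\\
\mathit{Cur}(r)&\rightsquigarrow \mathit{Task}(r,n())\\
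\mathit{Task}(r,x)\wedge\neg \mathit{Late}(r)&\rightsquigarrow \mathit{Task}(r,x)\\
\mathit{Task}(r,x)\wedge \mathit{Late}(r)&\rightsquigarrow \mathit{Task}(r,f(x)),\ \mathit{Task}(r,g(x)),\ \mathit{Peer}(r,f(x),g(x))\\
\mathit{Task}(r,x)\wedge\forall y.\neg \mathit{Peer}(r,x,y)&\rightsquigarrow \mathit{Late}(r).
\end{aligned}$$

The service $\mathit{in}$ is ordinary, and $n,f,g$ are creating. Requests accumulate, and the tasks of a late request double in each step. The system is neither weakly acyclic nor GR-acyclic. Moreover, $\mathit{Task}$ and $\mathit{Late}$ depend on each other through a join, a projection and a negation.

The join edges lead from $(\mathit{Late},1)$ to $(\mathit{Task},2)$, $(\mathit{Peer},2)$ and $(\mathit{Peer},3)$. No edge leads from these three positions back to a first position, so the system is join-acyclic. In contrast, the effect $P(x)\wedge E(x,y)\rightsquigarrow P(y)$ puts a join edge from $(P,1)$ to itself. ∎

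**Theorem 4.1.** *Given a join-acyclic DCDS $\mathcal S$ and a closed $\mu\mathcal L_P$ formula $\Phi$, one can compute an FO rewriting of $\Phi$ for $\mathcal S$. In particular, verification of $\mu\mathcal L_P$ properties of join-acyclic DCDSs is decidable.*

### 4.2 Abstract Transition System

A finite system cannot have states isomorphic to all those of Example 4.1. We therefore use a propositional abstraction that depends on the depth of the property.

**Theorem 4.2.** *Given a join-acyclic DCDS $\mathcal S$ and a number $k$, one can compute a finite transition system $\Theta_k$, an FO sentence $\chi_s$ for each of its states $s$, and a translation $\mathrm{prop}$ into propositional μ-calculus, with the following properties. Every state $I$ of $\mathcal S$ satisfies some $\chi_s$. If $I\models\chi_s$ and $\Phi$ is a closed $\mu\mathcal L_P$ formula of depth at most $k$, then*

$$\Upsilon_{\mathcal S},I\models\Phi\quad\text{if and only if}\quad\Theta_k,s\models\mathrm{prop}(\Phi).$$

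Theorem 4.1 follows by taking the disjunction of the $\chi_s$ over the states $s$ that satisfy $\mathrm{prop}(\Phi)$.

The proof has three steps. First, we view each object as the term of service calls that produced it. Each fact then descends from boundedly many values of any earlier state (Lemma A.2). So every object can be named by a word over a fixed alphabet, with one letter per step.

Second, we express future facts as queries on the present (Lemma A.3). Unfolding the effects adds quantifiers at every step. Join-acyclicity implies that each atom in the unfolding either advances in an order of bounded height, or contains no newly quantified variable. Atoms of the second kind can be moved out of the quantifiers, and the rank stays bounded.

Third, bounded rank means that a finite automaton can evaluate queries from the actions taken and the names of the arguments. We obtain $\Theta_k$ from this automaton by one subset construction per quantifier.

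### 4.3 Tightness

A *position graph* is any directed graph on the positions of a schema, with edges labeled ordinary or join. A DCDS *conforms* to a position graph $G$ if its store consists of the relations of $G$ and some *auxiliary* relations, and its join graph satisfies the following:

* every edge that leaves a position of $G$ is an edge of $G$, with the same label;
* no cycle among auxiliary positions passes through a join edge.

Thus the dataflow is that of $G$, fed by a join-acyclic source.

**Theorem 4.3.** *For every position graph $G$, the following are equivalent.*

1. *No cycle of $G$ passes through a join edge.*
2. *Verification of $\mu\mathcal L_P$ is decidable for the DCDSs that conform to $G$.*
3. *Reachability is decidable for the DCDSs that conform to $G$.*
4. *Every closed $\mu\mathcal L_P$ formula has an FO rewriting for every DCDS that conforms to $G$.*

The theorem classifies graphs. An individual system that is not join-acyclic may still be verifiable for other reasons.

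## 5. History Preserving Properties

Theorem 4.1 fails without persistence, even if there are no join edges.

**Theorem 5.1.** *There is a DCDS with one parameterless action, creating services of arity at most one, and no join edges, for which:*

1. *verification of $\mu\mathcal L_A$ properties is undecidable;*
2. *some closed $\mu\mathcal L_A$ formula is not equivalent, on the reachable states, to any $\mu\mathcal L_P$ formula.*

A predicate variable of arity $0$ cannot pass values from one iteration of a fixpoint to the next. A $\mu\mathcal L_A$ formula gets around this by holding a value that has disappeared and choosing a transition in which the value is created again. If unboundedly many objects are created at once, the value can reappear at any of unboundedly many places. The variable that holds it then acts as a movable pointer, and such pointers simulate counters.

Bulk creation is essential here. We say that a DCDS *creates from the core* if no creating call has a store variable as an argument.

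**Theorem 5.2.** *For join-acyclic DCDSs that create from the core, Theorems 4.1 and 4.2 hold for all closed $\mu\mathcal L$ formulae.*

With an empty store this gives the decidability result of [9] for state-bounded DCDSs. In general the store still grows without bound.

## 6. Discussion

**Complexity.** For a fixed join-acyclic system and a fixed $\mu\mathcal L_P$ property, verification amounts to evaluating a fixed FO query on the initial state. Its data complexity is thus in $\mathrm{AC}^0$ [20]. There is no elementary bound in the size of the property. A system without join edges can build every finite labeled linear order by appending elements, so reachability includes FO satisfiability over words [25].

**Unknown initial data.** By Theorem 4.1, we can verify a $\mu\mathcal L_P$ property of a join-acyclic system for all initial states in any class with a decidable FO theory. An example is the class of databases of tree-width at most a given number. Later states need not stay in the class.

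**Checking state-boundedness.** A system is state-bounded if the active domains of its reachable states have bounded size. This is undecidable even for very restricted DCDSs [5, 6]. For our class there is an exact test.

**Theorem 6.1.** *It is decidable whether a join-acyclic DCDS is state-bounded, and whether the size of its reachable states is polynomially bounded in the number of steps.*

**The restrictions on services and parameters.** Each of the following changes makes reachability undecidable for join-acyclic systems.

*Choosing store values.* Suppose that parameters or ordinary calls may yield any value of the store. Let the store accumulate a successor relation, as in Appendix A.5. The core can then hold two consecutive configurations of a two-counter machine. It guesses the new counter values, and a constraint checks them against the successor relation.

*Ordinary calls on store data.* Let $\mathit{Num}$ be a growing set, and allow the effect $\mathit{Num}(x)\wedge\mathit{Num}(y)\rightsquigarrow R(x,y,f(x,y))$ with $f$ ordinary. The pairs with result $0$ form an arbitrary finite graph. Reachability then includes finite satisfiability of FO, which is undecidable [20].

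*Deterministic creation.* Suppose that calls denote Skolem terms that stay the same from step to step. Start from $P(0,0)$, and let actions apply sequences of unary services to the two components. Reaching $\exists x.P(x,x)$ after at least one complete pair of sequences encodes Post's correspondence problem, as in [23].

## 7. Related Work

**Bounded data.** Weak acyclicity was used for verification in [4], with uninterpreted Skolem terms, and in [5], with deterministic services. State-bounded systems are studied in [5, 7, 9], and in [10] for linear time. In all these works, decidability comes from having finitely many states up to isomorphism. Our graph and its ranks are modeled on weak acyclicity [14]. As in rich acyclicity [17], a marked edge may start at a position whose variable does not reach the head.

**Comparison of the logics.** From the collapse of the three bisimulations, [9] concludes that the three logics have the same expressive power on generic systems. Our systems are generic. Theorem 5.1 does not affect the result on bisimulations, but it shows that the conclusion cannot be read as a formula-by-formula equivalence. The difference between fixpoints with and without data parameters is studied in [19].

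**Unbounded data.** Verification over arbitrary read-only databases is decidable for linear-time properties under restrictions on the queries and updates [12, 13]. Safety of systems with unbounded read-write relations is studied in [16]. Recency-bounded verification [1] has unbounded states, full FO guards and fresh inputs. It concerns linear time, and each step changes a bounded number of facts. It also permits stack-like access to old values, which our model lacks.

The closest result on bulk updates is that of Zarrieß and Claßen [27], extended to synthesis in [18]. They obtain finite abstractions for ground actions in two-variable logic with counting, when the effect descriptions are quantifier-free or the dependencies between relations are acyclic. Join-acyclicity permits cyclic, quantified dependencies between relations of any arity, and we add object creation and quantification across states. On the other hand, they allow incomplete information about the initial state.

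**Techniques.** Rewriting future facts as present queries is Reiter's regression [24]. Moving atoms out of quantifiers is the classical device behind normal forms for monadic logic. Recursion on a fixed tuple also underlies history encodings of temporal constraints [11], and quantifier-free updates are related to regular languages in [15]. Object creation comes from database languages such as IQL [2]. Naming objects by words is the idea of automatic structures [8], and a similar encoding is used for iterated epistemic updates in [3]. To our knowledge, join-acyclicity and the rank bound of Lemma A.3 are new.

## 8. Conclusions

Table 1 collects the results for the model of Sec. 2.

| Systems | $\mu\mathcal L$ | $\mu\mathcal L_A$ | $\mu\mathcal L_P$ |
|---|---|---|---|
| Empty store | D [9] | D [9] | D [5] |
| Join-acyclic, creating from the core | **D** | **D** | **D** |
| Join-acyclic | **U** | **U** | **D** |
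| Conforming to a graph with a cycle through a join edge | **U** | **U** | **U** |

*Table 1: Decidable (D) and undecidable (U) cases. Bold entries are proved here.*

In this model, neither the accumulation of data nor their cyclic generation prevents verification. The obstacles we found are cycles through join edges and, under bulk creation, references to values that have disappeared. We leave open which join-acyclic systems admit verification with elementary combined complexity.

## References

[1] P. A. Abdulla, C. Aiswarya, M. F. Atig, M. Montali, O. Rezine. Recency-bounded verification of dynamic database-driven systems. *PODS*, 2016.

[2] S. Abiteboul, P. C. Kanellakis. Object identity as a query language primitive. *J. ACM* 45(5), 1998.

[3] G. Aucher, B. Maubert, S. Pinchinat. Automata techniques for epistemic protocol synthesis. *Strategic Reasoning*, 2014.

[4] B. Bagheri Hariri, D. Calvanese, G. De Giacomo, R. De Masellis, P. Felli. Foundations of relational artifacts verification. *BPM*, 2011.

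[5] B. Bagheri Hariri, D. Calvanese, G. De Giacomo, A. Deutsch, M. Montali. Verification of relational data-centric dynamic systems with external services. arXiv:1203.0024, 2012.

[6] B. Bagheri Hariri, D. Calvanese, A. Deutsch, M. Montali. State-boundedness in data-aware dynamic systems. *KR*, 2014.

[7] F. Belardinelli, A. Lomuscio, F. Patrizi. Verification of agent-based artifact systems. *JAIR* 51, 2014.

[8] A. Blumensath, E. Grädel. Automatic structures. *LICS*, 2000.

[9] D. Calvanese, G. De Giacomo, M. Montali, F. Patrizi. First-order μ-calculus over generic transition systems and applications to the situation calculus. *Inf. Comput.* 259:328–347, 2018.

[10] D. Calvanese, G. De Giacomo, M. Montali, F. Patrizi. Verification and monitoring for first-order LTL with persistence-preserving quantification over finite and infinite traces. *IJCAI*, 2022.

[11] J. Chomicki. Efficient checking of temporal integrity constraints using bounded history encoding. *ACM TODS* 20(2), 1995.

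[12] A. Deutsch, R. Hull, F. Patrizi, V. Vianu. Automatic verification of data-centric business processes. *ICDT*, 2009.

[13] A. Deutsch, Y. Li, V. Vianu. Verification of hierarchical artifact systems. *PODS*, 2016.

[14] R. Fagin, P. G. Kolaitis, R. J. Miller, L. Popa. Data exchange: semantics and query answering. *TCS* 336(1), 2005.

[15] W. Gelade, M. Marquardt, T. Schwentick. The dynamic complexity of formal languages. *ACM TOCL* 13(3), 2012.

[16] S. Ghilardi, A. Gianola, M. Montali, A. Rivkin. Relational action bases: formalization, effective safety verification, and invariants. arXiv:2208.06377, 2022.

[17] A. Hernich, N. Schweikardt. CWA-solutions for data exchange settings with target dependencies. *PODS*, 2007.

[18] T. Hofmann, J. Claßen. LTLf synthesis on first-order agent programs in nondeterministic environments. *AAAI*, 2025.

[19] B. Klin, M. Łełyk. Scalar and vectorial μ-calculus with atoms. *LMCS* 15(4), 2019.

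[20] L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.

[21] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[22] E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, 1956.

[23] M. Müller-Olm, O. Rüthing, H. Seidl. Checking Herbrand equalities and beyond. *VMCAI*, 2005.

[24] R. Reiter. *Knowledge in Action*. MIT Press, 2001.

[25] L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.

[26] A. Weber, H. Seidl. On the degree of ambiguity of finite automata. *TCS* 88(2), 1991.

[27] B. Zarrieß, J. Claßen. Decidable verification of Golog programs over non-local effect actions. *AAAI*, 2016.

# Appendix

## A. Persistence Preserving Properties

In A.1–A.4 we fix a join-acyclic DCDS $\mathcal S$.

### A.1 Canonical Runs

A *marked database* $(I,\bar c)$ is a database with a repetition-free list $\bar c$ of its at most $b$ core values, starting with the constants in a fixed order. The entries of $\bar c$ are the *registers*, and queries may refer to them by symbols $c_1,c_2,\dots$. The *diagram* of $(I,\bar c)$ is its set of core facts, with each register replaced by its index. There are finitely many diagrams.

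A *move* from a diagram $D$ to a diagram $D'$ consists of:

* an action $\alpha$;
* an assignment $\sigma$ of indices of $D$ to its parameters;
* a map $\pi$ that sends each index of $D'$ to an index of $D$ or to the symbol *new*.

We require that, for some results of the ordinary calls, the core effects of $\alpha\sigma$ turn a core with diagram $D$ and registers $\bar c$ into one with diagram $D'$ and registers $\bar c'$. Here $c'_i=c_{\pi(i)}$ if $\pi(i)$ is an index, and $c'_i\notin\bar c$ otherwise. Core effects read only the core, so this requirement does not involve the store. The finite set $M$ of moves is computable.

To *apply* a move to $(I,\bar c)$, choose pairwise distinct values outside $\mathrm{adom}(I)$ for the new registers and the creating calls. Then build the core from $D'$ and the store from the store effects. The result is unique up to the choice of the new values. The move is *enabled* if $\sigma$ is legal and the result satisfies the constraints. By Sec. 2.3, for any marking of a state, its transitions are exactly the applications of enabled moves.

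We now choose the new values canonically. Let $T_0=\mathcal C$. Let $T_t$ consist of $T_{t-1}$ and the formal terms

$$n_i^t\quad(i\le b),\qquad f^t(\bar a)\quad(f\text{ creating},\ \bar a\text{ in }T_{t-1}).$$

A *path* from $(I,\bar c)$ is a word $u$ of moves whose diagrams match consecutively, starting with that of $(I,\bar c)$. Let $(I_u,\bar c_u)$ be the result of applying these moves, whether or not they are enabled. In step $t$ we use $n_i^t$ for a new $i$th register and $f^t(\bar a)$ for the call $f(\bar a)$. We write $u[t]$ for the prefix of length $t$.

The paths whose moves are all enabled form a tree-shaped transition system $\mathrm{Tree}(I,\bar c)$, with database $I_u$ at node $u$.

**Lemma A.1.** *A state $I$ of $\Upsilon_{\mathcal S}$ and the root of $\mathrm{Tree}(I,\bar c)$ satisfy the same closed $\mu\mathcal L_P$ formulae.*

*Proof.* Take all triples $(J,h,u)$ where $h:J\to I_u$ is an isomorphism fixing the constants. Mark $J$ by $h^{-1}(\bar c_u)$. The same moves are enabled on both sides. After applying one, define $h'$ as $h$ on the surviving values, and match the new values. On both sides the new values lie outside the previous active domain, so Theorem 3.1 applies. ∎

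We use two observations.

**(O1)** The database $I_{uv}$ arises from $(I_u,\bar c_u)$ by the same construction along $v$, with $T_{|u|}$ in the role of $\mathcal C$.

**(O2)** The truth of a query does not change if its quantifiers range over any infinite set that contains the active domain and the values of its free variables. This is because values outside the active domain are interchangeable.

### A.2 Bounded Ancestry

The *rank* $\rho(p)$ of a store position is the largest number of join edges on a walk ending in $p$. It is finite by join-acyclicity. Ranks do not decrease along ordinary edges, and they increase along join edges. Let $m\ge0$ bound the ranks.

For a store atom $A$ in the body of an effect, let $\mathrm{top}(A)$ be the largest rank of a position at which $A$ has a store variable. Put $\mathrm{top}(A)=-1$ if there is none. For the head $H(t_1,\dots,t_n)$ of the effect we have:

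**(★)** *If $\rho(H,j)\le\mathrm{top}(A)$, then every store variable of $t_j$ occurs in $A$ at a position of rank at most $\rho(H,j)$.*

Indeed, if one of these variables were missing from $A$, a join edge would give $\rho(H,j)>\mathrm{top}(A)$. So they all occur in $A$, and the ordinary edges give the bound.

Let $r\ge1$ bound the arities of relations, and let $d\ge1$ bound the number of atoms in any $q^+$. Put $W=rd^m$. The *leaves* of a term in $T_t$ are the elements of $\mathcal C$ that occur in it and are not among the starting registers $\bar c$. Every later register is a starting register or some $n_i^s$, so it has no leaves.

**Lemma A.2.** *For every marked database and every path $u$ from it, each fact of $I_u$ has at most $W$ leaves in total.*

*Proof.* Core facts have none. For store facts we prove, by induction on $|u|$ and for all $\ell\le m$, that the values at positions of rank at most $\ell$ have at most $rd^\ell$ leaves together. This is clear for the empty path.

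Consider a fact produced by an effect in the last step. Constants and core variables contribute no leaves. Suppose that some store atom $A$ of $q^+$ has $\mathrm{top}(A)\ge\ell$. By (★), the leaves in question all occur at positions of rank at most $\ell$ in the fact that matched $A$. The induction hypothesis applies to that fact.

Otherwise every store variable of $q^+$ occurs in one of at most $d$ store atoms, at a position of rank below $\ell$. If $\ell=0$, there is no such variable. If $\ell>0$, there are at most $d\cdot rd^{\ell-1}$ leaves. ∎

### A.3 Regression with Bounded Rank

Fix a starting diagram. A *pattern of time $t$* is built like an element of $T_t$, but from variables and the symbols of the starting registers in place of elements of $\mathcal C$. Over a finite set of variables there are finitely many patterns of time $t$.

**Lemma A.3.** *One can compute a number $q$, depending only on $\mathcal S$, with the following property. Let $u$ be a path from a diagram $D$, let $Q$ be a query of quantifier rank $k$, and let $\bar\tau(\bar x)$ be patterns of time $|u|$. Then one can compute a query $Q'(\bar x)$ of rank at most $q+kW$ such that*

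$$(I_u,\bar c_u)\models Q(\bar\tau(\bar a))\quad\text{if and only if}\quad(I,\bar c)\models Q'(\bar a)$$

*for every marked database $(I,\bar c)$ with diagram $D$ and all $\bar a$ in $\mathcal C$.*

*Proof.* Call a valuation in $\mathcal C$ *separated* if it is injective and avoids $\bar c$. It suffices to treat separated valuations, since a quantifier-free case distinction on the equalities among $\bar x$ and $\bar c$ gives the general case. All equivalences below are for separated valuations. Under them, two patterns denote the same value only if they are identical.

A *timed atom* $R(\bar\tau)@t$, with $R$ a store relation and $\bar\tau$ patterns of time $t$, says that the fact $R(\bar\tau)$ belongs to $I_{u[t]}$. By Lemma A.2, a timed atom with more than $W$ variables is false. We always replace such atoms by *false*.

**Step 1: expanding a query.** Consider a query evaluated at time $t$, with patterns substituted for its free variables. By (O2) and Lemma A.2, its quantifiers may range over the values of these patterns together with the elements of $T_t$ that have at most $W$ leaves.

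Working from the outside in, replace each subformula $\exists y.\psi$ by a finite disjunction of formulae

$$\exists^*\bar z.\ \psi[y/\tau].$$

Here $\tau$ ranges over the patterns of the free variables and the patterns of time $t$ with at most $W$ variables. The variables of $\tau$ are either already in scope or new, and $\bar z$ lists the new ones. The quantifier $\exists^*$ includes the inequalities that keep the valuation separated.

Afterwards all arguments are patterns, so equalities can be evaluated syntactically. Each register at time $t$ is a variable-free pattern determined by $u$, so core atoms can be evaluated from the diagram. Only timed atoms remain. A query of rank $k$ thus expands into a formula over timed atoms with quantifier rank at most $kW$.

**Step 2: flags.** The *flag* of $R(\bar\tau)@t$ is the sequence $\kappa=(X_0,\dots,X_m)$, where $X_i$ is the set of variables in the patterns at positions of rank at most $i$. Thus $X_0\subseteq\dots\subseteq X_m$. Put $X_{-1}=\emptyset$. The *truncations* of $\kappa$ are

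$$\kappa|\ell=(X_0,\dots,X_\ell,X_\ell,\dots,X_\ell)\qquad(-1\le\ell\le m).$$

A truncation is *proper* if it differs from $\kappa$. For a flag $\lambda=(Y_0,\dots,Y_m)$, write $\lambda\succ\kappa$ if the flags differ and $Y_i\supsetneq X_i$ at the first index $i$ where they do.

Let $h(\kappa)$ be the number of vectors in $\{0,\dots,W\}^{m+1}$ that are lexicographically at least $(|X_0|,\dots,|X_m|)$. Then $1\le h(\kappa)\le(W+1)^{m+1}$, and:

**(F1)** If $\lambda\succ\kappa$, then $h(\lambda)<h(\kappa)$.

**(F2)** If $\lambda\succ\kappa$, then every truncation $\lambda|\ell$ is a truncation of $\kappa$ or satisfies $\lambda|\ell\succ\kappa$.

The first is immediate. For the second, let $i$ be the first index where the flags differ. If $\ell<i$, then $\lambda|\ell=\kappa|\ell$. If $\ell\ge i$, then $\lambda|\ell\succ\kappa$.

**Step 3: going back one step.** Let $B=R(\bar\tau)@t$ have flag $\kappa=(X_0,\dots,X_m)$, with $t>0$. Then $B$ holds if and only if some effect of the $t$th action has a valuation that satisfies its body at time $t-1$ and turns its head into $R(\bar\tau)$.

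Take the disjunction over the effects and over the assignments of registers to their core variables, with the parameters assigned as in the move. Quantify the other variables of $q^+$ existentially, and expand as in Step 1, with the variables $X_m$ in scope. Once the variables of $q^+$ are replaced by patterns, the head is a tuple of patterns. Discard the disjuncts in which it differs from $\bar\tau$.

We obtain a formula $F$ over atoms of time $t-1$ that is equivalent to $B$. Its quantifier rank is at most $K=vW$, where $v$ bounds the number of free and quantified variables in an effect. Moreover:

**(F3)** The flag $\lambda$ of every timed atom in $F$ is a truncation of $\kappa$ or satisfies $\lambda\succ\kappa$.

To see this, suppose that the timed atom comes from the body atom $A$. Let $\ell=\mathrm{top}(A)$ and $\lambda=(Y_0,\dots,Y_m)$. Positions of $A$ of rank above $\ell$ hold constants or core variables, whose patterns have no variables. Hence $Y_i=Y_\ell$ for $i>\ell$.

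Now let $i\le\ell$ and $x\in X_i$. Since the head became $\bar\tau$, the variable $x$ occurs in the pattern of a store variable $y$ of some head term of rank at most $i$. By (★), $y$ occurs in $A$ at a position of rank at most $i$, so $x\in Y_i$. Thus $X_i\subseteq Y_i$ for all $i\le\ell$. If these inclusions are all equalities, then $\lambda=\kappa|\ell$. Otherwise $\lambda\succ\kappa$.

**Step 4: bounding the rank.**

> **Claim.** A timed atom of time $t$ with flag $\kappa$ is equivalent to a Boolean combination of (i) queries on $(I,\bar c)$, in the variables of the atom, of rank at most $K\,h(\kappa)$, and (ii) timed atoms of time less than $t$ whose flags are proper truncations of $\kappa$.

We use induction on $t$. At time $0$ the atom is itself a query on $(I,\bar c)$.

For $t>0$, start from $F$. As long as it contains a timed atom with flag $\lambda\succ\kappa$, replace that atom using the induction hypothesis. This is sound under $\exists^*$, where valuations are separated, and it terminates because times decrease. By (F1), the inserted queries have rank at most $K(h(\kappa)-1)$. By (F2) and (F3), every timed atom that remains has a truncation of $\kappa$ as its flag.

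Call the remaining timed atoms $B_1,\dots,B_n$. Their variables lie in $X_m$, so no quantifier binds them. We can therefore move them outside all quantifiers, by distinguishing cases on their truth values. In each case the rest of the formula is a query on $(I,\bar c)$ of rank at most

$$K+K(h(\kappa)-1)=K\,h(\kappa).$$

Finally, apply the induction hypothesis to those $B_i$ whose flag is $\kappa$ itself. They now stand outside all quantifiers, so the bound is kept. This proves the claim.

Repeated use of the claim removes all timed atoms, since times decrease, and it only forms Boolean combinations. So every timed atom is equivalent to a query of rank at most $q=K(W+1)^{m+1}$. To finish, expand $Q(\bar\tau)$ as in Step 1 and substitute these queries. All steps are effective. ∎

### A.4 Abstract Transition System

**Names.** Let $N=W+b$. A *block* is an $N$-tuple of values. A *letter* is an $N$-tuple of expressions. Each expression is one of $\#i$, $c_i$, $n_i$, or a creating service applied to expressions of the forms $\#i$ and $c_i$.

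In step $t$ of a path, a letter turns one block into the next. We read $\#i$ as the $i$th entry of the old block, and $c_i$ as the $i$th register before the step, or as $0$ if there is none. We read $n_i$ as $n_i^t$ and $f$ as $f^t$. The set $\Gamma$ of letters is finite, and it contains the identity $\iota=(\#1,\dots,\#N)$.

A *name* for a path $u$ is a block in $\mathcal C^N$ followed by $|u|$ letters. Its *value* is the first entry of the last block. Appending $\iota$ does not change the value.

**Lemma A.4.** *Every $a\in\mathrm{adom}(I_u)$ has a name whose first block lies in $\mathrm{adom}(I)^N$.*

*Proof.* Let $A_{|u|}=\{a\}$. Obtain $A_{s-1}$ from $A_s$ by replacing each term with outermost superscript $s$ by its arguments. Then $A_s$ consists of the elements of $T_s$ from which $a$ is built, and $A_0\subseteq\mathrm{adom}(I)$. By (O1) and Lemma A.2, at most $W$ elements of $A_s$ are not registers at time $s$. So $|A_s|\le N$.

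List each $A_s$ as a block, padded with $0$. Every element of $A_s$ lies in $A_{s-1}$, is some $n_i^s$, or is some $f^s$ applied to elements of $A_{s-1}$. So consecutive blocks are related by a letter. ∎

*Proof of Theorem 4.2.* Increase $k$ so that it also bounds the ranks of the guards, the constraints and $\mathrm{live}(x)$. For $j\le k$, a *$j$-configuration* consists of a marked database, a path $u$ from it, and $j$ names for $u$. It is *initial* if $u$ is empty. A symbol of $M\times\Gamma^j$ extends it by one step. If the diagrams do not match, the result is a sink with output $\bot$.

**A finite automaton.** The *output* of a $k$-configuration consists of the diagram of $(I_u,\bar c_u)$ and the queries $Q(x_1,\dots,x_k)$ of rank at most $k$ that hold there for the values of the names. We keep queries in a standard effective normal form, so that outputs range over a computable finite set [20]. The *behavior* of a $k$-configuration maps each word over $M\times\Gamma^k$ to the output after that word.

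After a given word, the values of the names are fixed patterns in the current registers and block entries. By (O1) and Lemma A.3, the behavior is therefore determined by the current diagram and the FO type of rank $q+kW$ of the current database, registers and $k$ blocks. So we can compute a bound $n$ on the number of behaviors, including that of the sink. The behaviors form a Moore machine, that is, a deterministic automaton with an output at each state.

To avoid having to identify this machine, let $\mathcal A_k$ be the disjoint union of all Moore machines with at most $n$ states over these inputs and outputs, with its states in a fixed order. For an initial $k$-configuration $e$, let $\mathrm{st}(e)$ be the first state of $\mathcal A_k$ that agrees with the behavior of $e$ on all words of length at most $2n$. Such a state exists. Two states of machines with at most $n$ states that agree on these words agree on all words [22]. So $\mathrm{st}(e)$ has exactly the behavior of $e$.

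Only finitely many words are tested. Hence, by Lemma A.3, the condition $\mathrm{st}(e)=s$ is defined by a computable query on the marked database and the first blocks. Extend $\mathrm{st}$ to all $k$-configurations by running $\mathcal A_k$.

**Quantifiers.** For $j=k-1,\dots,0$, let the states of $\mathcal A_j$ be the nonempty sets of states of $\mathcal A_{j+1}$. For $S$ such a set, $\beta\in M$ and $\bar\gamma\in\Gamma^j$, put

$$\delta_j(S,(\beta,\bar\gamma))=\{\delta_{j+1}(s,(\beta,\bar\gamma,\gamma)) : s\in S,\ \gamma\in\Gamma\}.$$

For a $j$-configuration $e$ with path $u$, put

$$\mathrm{st}(e)=\{\mathrm{st}(e,w): w\text{ a name for }u\}.$$

The names for $u\beta$ are exactly the one-letter extensions of the names for $u$. By downward induction on $j$ we get three facts:

* the map $\mathrm{st}$ commutes with $\delta_j$;
* $\mathrm{st}(e)$ determines the diagram and the queries of rank at most $k$ that hold for the $j$ named values, since these can be read from any of its members;
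* on initial configurations, $\mathrm{st}(e)=S$ is effectively FO-definable, by quantifying over one more block.

**The abstraction.** Let $\mathcal K$ be the transition system of all configurations that start from a state and use only enabled moves. Its propositions are the queries of rank at most $k$ on the named values. It has three transition relations:

* *next* appends an enabled move, and appends $\iota$ to each name;
* *pick* adds a name, if there are fewer than $k$;
* *drop* removes the last name.

The states of $\Theta_k$ are the sequences $(s_0,\dots,s_j)$ with $s_i$ a state of $\mathcal A_i$ and $s_{i+1}\in s_i$. Here *pick* appends a member of $s_j$, and *drop* removes the last entry. The relation *next* applies a move, with letters $\iota$, to all entries. It is allowed if the outputs before and after show that the move is enabled. Propositions are read from the outputs, using a fixed choice of members.

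Map a $j$-configuration $e$ to $(\mathrm{st}(e_0),\dots,\mathrm{st}(e_j))$, where $e_i$ keeps the first $i$ names. By the definition of $\mathrm{st}$ and the first two facts, this map is a bisimulation from $\mathcal K$ to $\Theta_k$.

For $s=(s_0)$, let $\chi_s$ say that some marking of the database gives an initial $0$-configuration $e$ with $\mathrm{st}(e)=s_0$. This is an FO sentence by the third fact. For longer sequences let $\chi_s$ be *false*.

**The translation.** Rename the variables of $\Phi$ so that a quantifier at nesting level $j$, outside the queries, binds $x_j$. Obtain $\mathrm{prop}(\Phi)$ as follows:

* read queries as propositions;
* replace $\exists x_j$ by $\langle\mathit{pick}\rangle$, and the modalities by *next* modalities;
* replace an occurrence of $Z$ at level $j$, whose binder is at level $i$, by $\langle\mathit{drop}\rangle^{j-i}Z$.

Consider the usual parity game that evaluates $\Phi$ on $\mathrm{Tree}(I,\bar c)$. A position consists of a subformula, a node, and values for the variables whose quantifiers enclose the subformula. At $Z$, the play returns to the binder and forgets the variables quantified below it. This is correct because $Z$ has arity $0$.

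Replacing names by their values maps the game for $\mathrm{prop}(\Phi)$ on $\mathcal K$ to this game. Every live value has a name by Lemma A.4, and choosing a value that is not live loses in both games. The letter $\iota$ preserves values, and the deterministic *drop* steps do the forgetting. So choices and priorities correspond in both directions, and the games have the same winner. Lemma A.1 and the bisimulation to $\Theta_k$ complete the proof. ∎

### A.5 Tightness

Both undecidability proofs use the following *counting effects*, with $n$ a creating service and with initial facts $\mathit{Num}(0)$ and $\mathit{Last}(0)$:

$$\begin{aligned}
\mathit{true}&\rightsquigarrow\mathit{Num}(n()),\ \mathit{Last}(n()) &\qquad \mathit{Num}(x)&\rightsquigarrow\mathit{Num}(x)\\
\mathit{Last}(x)&\rightsquigarrow\mathit{Succ}(x,n()) & \mathit{Succ}(x,y)&\rightsquigarrow\mathit{Succ}(x,y).
\end{aligned}$$

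They produce no join edges. After $t$ steps they have built a copy of $\{0,\dots,t\}$ with its successor relation.

For a two-counter machine with control states $s,s'$, let $\mathrm{step}_{s,s'}(\bar x,\bar x')$ be the quantifier-free query over $\mathit{Succ}$ and $0$ which says that the machine goes from $(s,\bar x)$ to $(s',\bar x')$. Here $\bar x$ and $\bar x'$ are pairs, and $\mathit{Num}(\bar x)$ says that both entries are in $\mathit{Num}$.

*Proof of Theorem 4.3.* Assume (1). In a conforming system no edge leads from $G$ to an auxiliary position, so the system is join-acyclic. Theorem 4.1 gives (2) and (4), and (2) implies (3).

Now assume that (1) fails. We refute (3) and (4). Choose a simple cycle $p_0\to p_1\to\dots\to p_\ell=p_0$ of $G$ that contains a join edge. For a position $p=(R,i)$, write $p(x)$ for the $R$-atom with $x$ in position $i$ and $0$ elsewhere.

Given a two-counter machine, we use three actions. Nullary core relations ensure that *grow* is executed any number of times, then *build* once, and then only *walk*.

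The action *grow* has the counting effects. The action *build* uses a binary creating service $f_s$ for each control state $s$, and has the effects

$$\begin{aligned}
\mathit{Num}(\bar x)\wedge\mathit{Num}(\bar x')\wedge\mathrm{step}_{s,s'}(\bar x,\bar x')&\rightsquigarrow E(f_s(\bar x),f_{s'}(\bar x'))\\
\mathit{Num}(\bar x)&\rightsquigarrow\mathit{Goal}(f_{\mathrm{halt}}(\bar x))\\
\mathit{true}&\rightsquigarrow p_0(f_{\mathrm{start}}(0,0)).
\end{aligned}$$

The action *walk* copies $E$ and $\mathit{Goal}$. For each edge $p_i\to p_{i+1}$ of the cycle it also has the effect

$$\begin{aligned}
p_i(x)&\rightsquigarrow p_{i+1}(x)&&\text{if the edge is ordinary,}\\
p_i(x)\wedge E(x,y)&\rightsquigarrow p_{i+1}(y)&&\text{if it is a join edge.}
\end{aligned}$$

The edges that leave positions of $G$ are exactly those of the cycle, with their labels. The only cycles among auxiliary positions are ordinary loops. So the system conforms to $G$.

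After *build*, $E$ is the configuration graph of the machine, restricted to the numbers built so far. No node of this graph is $0$, so a fact $p_i(a)$ matches no atom $p_j(x)$ with $p_j\ne p_i$. Each turn around the cycle takes at least one $E$-step. Hence the nodes that ever occur in a fact $p_i(a)$ are exactly those reachable from the start node. It follows that a state satisfying

$$\bigvee_i\exists x.\ p_i(x)\wedge\mathit{Goal}(x)$$

is reachable if and only if the machine halts from zero counters. This is undecidable [21], so (3) fails.

For (4), consider states in the *walk* phase with an arbitrary graph $E$ on values other than $0$, one fact $p_0(a)$, and one goal. On these states the same property expresses graph reachability, which is not FO-definable [20]. ∎

## B. History Preserving Properties

*Proof of Theorem 5.1.* The single action is always executable. It has the counting effects and, for $j=1,2$, the effects

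$$\mathit{Num}(x)\rightsquigarrow\mathit{New}_j(x,g_j(x)),\qquad\mathit{New}_j(x,z)\rightsquigarrow\mathit{Old}_j(x,z),$$

with $g_1,g_2$ creating. There are no join edges. An object created by $g_j$ is in $\mathit{New}_j$ for one state and in $\mathit{Old}_j$ for the next. It is absent from the state after that, because it is not copied and no call can return it in that step. In the following step it may be created again.

For pairs, write $\mathit{New}(\bar x,\bar z)$ for $\mathit{New}_1(x_1,z_1)\wedge\mathit{New}_2(x_2,z_2)$, and likewise for $\mathit{Old}$. Fix a two-counter machine for which halting from counters $(t,0)$ is undecidable, given $t$ [21]. Put

$$\mathrm{Step}_{s,s'}(\bar z,\bar z')=\exists\bar x,\bar x'.\ \mathit{Old}(\bar x,\bar z)\wedge\mathit{New}(\bar x',\bar z')\wedge\mathrm{step}_{s,s'}(\bar x,\bar x').$$

Take three pairs of variables $\bar z_0,\bar z_1,\bar z_2$, with indices modulo $3$. Consider the least solution of the equations $Z_{\mathrm{halt},i}=\mathit{true}$ and, for $s\ne\mathrm{halt}$,

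$$Z_{s,i}=\bigvee_{s'}\langle-\rangle\big(\mathrm{Step}_{s,s'}(\bar z_i,\bar z_{i+1})\wedge Z_{s',i+1}\big).$$

By the standard elimination of simultaneous fixpoints, the component $Z_{\mathrm{start},2}$ is defined by a formula $\Psi(\bar z_0,\bar z_1,\bar z_2)$ with nested fixpoints of arity $0$. Let $\Phi$ be the following formula, in which every scope extends to the end:

$$\begin{aligned}
\exists y.\ \mathit{Last}(y)\wedge{}&\langle-\rangle\exists\bar z_0.\ \mathit{New}((y,0),\bar z_0)\wedge{}\\
&\langle-\rangle\exists\bar z_1.\ \mathit{New}((y,0),\bar z_1)\wedge{}\\
&\langle-\rangle\exists\bar z_2.\ \mathit{New}((y,0),\bar z_2)\wedge\Psi .
\end{aligned}$$

Each quantified variable is guarded by an atom that makes it live, so $\Phi$ can be written in $\mu\mathcal L_A$. We claim that $\Phi$ holds in a state reached after $t$ steps if and only if the machine halts from $(t,0)$.

Suppose that $\Phi$ holds. Then a finite unfolding of the equations reaches the halting state along some run. Whenever it is at $Z_{s,i}$, there is a unique $\bar x$ with $\mathit{New}(\bar x,\bar z_i)$. In the next state this is the unique $\bar x$ with $\mathit{Old}(\bar x,\bar z_i)$. So the successive pairs $(s,\bar x)$ form a halting computation from $(t,0)$.

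Conversely, we follow a halting computation with this invariant at $Z_{s,i}$: the pair $\bar z_i$ is in $\mathit{New}$ and marks the current counters, $\bar z_{i-1}$ is in $\mathit{Old}$, and $\bar z_{i+1}$ was in $\mathit{Old}$ one state earlier. The invariant holds when $\Psi$ is entered.

It implies that the two values of $\bar z_{i+1}$ are distinct and absent from the current state. The next counter values $x_1',x_2'$ are already in $\mathit{Num}$, because $\mathit{Num}$ starts ahead of the counters and grows in every step. So there is a transition in which $g_1(x_1')$ and $g_2(x_2')$ return the values of $\bar z_{i+1}$. It satisfies $\mathrm{Step}_{s,s'}(\bar z_i,\bar z_{i+1})$ and restores the invariant. This proves the claim.

The formula $\langle-\rangle^t\Phi$ therefore holds initially if and only if the machine halts from $(t,0)$, which gives (1). If $\Phi$ were equivalent to a $\mu\mathcal L_P$ formula on the reachable states, Theorem 4.1 would decide the same problem. This gives (2). ∎

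*Proof of Theorem 5.2.* We keep the construction of A.4 and enlarge the relation *next*. Call a letter *loading* if its first expression is some $n_i$, or a creating service applied to register symbols. The system creates from the core, so every value that is new in a step is produced by a loading letter, whatever the old block is.

In the new relation *next*, an enabled move is appended to the path $u$. Each name is extended by $\iota$, except that a name whose value is outside $\mathrm{adom}(I_u)$ may instead be extended by a loading letter. We require that the equalities among the named values are the same before and after. These conditions can be read from the outputs. So they also define *next* on $\Theta_k$, and the map from $\mathcal K$ to $\Theta_k$ remains a bisimulation.

Say that a $j$-configuration with path $u$ and named values $\bar v$ *matches* a state $J$ with values $\bar a$ if $(I_u,\bar v)$ and $(J,\bar a)$ are isomorphic by a map fixing the constants. The map includes the listed values that are outside the active domains. Matching pairs satisfy the same queries. We check that matching is preserved, in both directions, by the three kinds of step.

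*Drop.* This is immediate.

*Pick.* Live values have names by Lemma A.4, and a value already listed can reuse its name. Any other value can be matched by an unlisted value outside the active domain. Infinitely many such values have names, namely those of $\mathcal C\setminus\mathrm{adom}(I)$.

*Next.* Let $J\Rightarrow J'$, and apply the corresponding move to $u$. If $a_i$ is among the new values of $J'$, load the corresponding new term into the $i$th name. Otherwise append $\iota$. The results match.

Conversely, take a *next* step of the configuration, and apply the same move to $J$. For a new term of the database that was loaded into the $i$th name, choose the value $a_i$. This is allowed because $a_i\notin\mathrm{adom}(J)$. It is well defined and injective because the equalities are preserved. For the other new terms choose distinct values outside $\mathrm{adom}(J)$ and $\bar a$. Again the results match.

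Matching thus relates the evaluation game of any closed $\mu\mathcal L$ formula $\Phi$ of depth at most $k$ on $\Upsilon_{\mathcal S}$ directly to that of $\mathrm{prop}(\Phi)$ on $\mathcal K$. The games have the same winner, and the rest of A.4 is unchanged. ∎

## C. Discussion

*Proof of Theorem 6.1.* Fix a marking of $I_0$ and take $k\ge2$ in A.4. By Lemma A.4, it suffices to consider names whose first block is in the finite set $\mathrm{adom}(I_0)^N$. Pair this block with a dummy move. A path with one or two names is then a word over a finite alphabet.

From $\mathcal A_1$ we obtain an automaton for the pairs $(u,w)$ such that all moves of $u$ are enabled and the value of $w$ is in $\mathrm{adom}(I_u)$. From $\mathcal A_2$ we obtain one that tests whether two names have the same value. Regular languages are effectively closed under Boolean operations and projection. So we can build a deterministic automaton for the pairs $(u,w)$ above in which $w$ is the lexicographically least name of its value.

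Let this automaton remember its last input symbol, and erase the name from its input. The result is a nondeterministic automaton. It has exactly $|\mathrm{adom}(I_u)|$ accepting runs on each enabled path $u$, and none on other words. It is decidable whether the number of accepting runs of a finite automaton is bounded, and whether it is polynomially bounded in the length of the input [26]. ∎
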